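# The Price of Stiffening in Time-Optimal Control of Flexible Structures: Sharp Bounds for Any Number of Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stiffer structure can need more time for the same rest-to-rest maneuver. We determine how much more. The setting is an undamped, controllable linear structure with one bounded input, one rigid-body mode and any finite number of flexible modes, whose masses are held fixed. If all stiffnesses are multiplied by a common factor greater than one, the minimum time grows by less than 50%. This constant is optimal, and arbitrarily small stiffenings of structures with many modes approach it. If instead $r$ springs are added between parts of the structure, the slowdown is bounded independently of the number of modes but not of $r$. Its worst value is $(\kappa+o(1))\sqrt{\ln r}$ as $r\to\infty$, with an explicit constant $\kappa=0.2872\ldots$. The square root appears because the costs of well-separated clusters of modes add in quadrature. The same analysis gives an explicit time-displacement law for every $N$-mode spectrum, accurate to a factor $O(\sqrt{\ln(N+1)})$. No law that is monotone in the frequencies has a better order of accuracy.

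## 1. Introduction

A rigid body under a unit acceleration bound covers a step $L$ in time $2\sqrt L$. Flexible modes can only lengthen this time, and a natural remedy is to stiffen the structure. The remedy can fail.

For one mode the failure is fully understood. Hegerfeldt [5] obtained the time-displacement law while studying the transport of an oscillator. Keppler [6] derived it for flexible structures, wrote it as a Pythagorean identity, and proved that the sensitivity to stiffness changes sign at each *natural motion*, where the rigid-body time is attained. This *flexibility paradox* is mild: beyond the first natural motion, the overhead never exceeds about 3%.

For several modes, the symmetry of the optimal control is known [11], as are its description by zeros of a transform [2] and the role of repeated poles in robust design [8]. Asymptotic theories treat a fixed set of frequencies [4]. Input shaping [10] gives feasible maneuvers at the cost of half a period per mode. None of these results compares the minimum times of two structures uniformly over their spectra.

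For Braess's paradox in traffic networks the corresponding comparison is classical: with affine latencies, a new road costs at most a factor $4/3$ [9]. We ask the same of structures: *by what factor can stiffening slow a time-optimal maneuver?*

We answer without computing switching times, by converting a maneuver of the soft structure into one of the stiff structure. The contributions are:

1. Uniform stiffening costs less than a factor $3/2$, and no smaller constant works (Theorem 1). Our envelope for the slowdown is sharp as the stiffness factor decreases to any of $1,2,4,6,9,12,\dots$.
2. The worst slowdown caused by $r$ added springs, over all numbers of modes, is finite and asymptotic to $\kappa\sqrt{\ln r}$ (Theorem 2).
3. An explicit formula gives the minimum time of any $N$-mode structure within a factor $O(\sqrt{\ln(N+1)})$, the best order for a monotone formula (Corollary 1).

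Several tools are borrowed. Convolving a maneuver to preserve its zeros is the principle of input shaping [10]. Sums of squared relative cluster sizes are central to Beurling–Malliavin theory [1]. The potential of Lemma 3 is a one-atom version of the extremal potential of Eremenko and Yuditskii [3]. Lemma 4 is the rounding argument of Koosis [7, Ch. X].

## 2. Problem Formulation

In modal coordinates the structure is
$$\ddot q_0=u,\qquad \ddot q_j+\omega_j^2q_j=b_ju\quad(1\le j\le N),\qquad |u|\le1,$$
with distinct frequencies $\omega_j>0$ and gains $b_j\ne0$. Its *spectrum* $\Omega=(\omega_1,\dots,\omega_N)$ is listed in increasing order. Write $v=\dot q_0$ and $\hat v(z)=\int v(t)e^{-izt}dt$, with $z=x+iy$.

Rest-to-rest maneuvers over a step $L>0$ correspond to *profiles*: real, compactly supported, 1-Lipschitz functions $v$ with
$$\hat v(0)=L,\qquad \hat v(\omega_j)=0\quad(1\le j\le N).$$
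The minimum time $T(\Omega,L)$ is the least length of an interval supporting a profile. It is convenient to allow repeated frequencies, so vanishing is always understood with multiplicity. Appendix A proves three properties.

- **(P1)** The minimum is attained by an even profile.
- **(P2)** $T(\lambda\Omega,L)=T(\Omega,\lambda^2L)/\lambda$ for $\lambda>0$.
- **(P3)** $T$ is continuous in $\Omega$.

Multiplying all stiffnesses by $\lambda^2$ replaces $\Omega$ by $\lambda\Omega$. Adding $r$ springs between parts of the structure replaces it by a spectrum $\Omega'$ with
$$\omega_j\le\omega_j'\le\omega_{j+r}\qquad(1\le j\le N),\tag{1}$$
where $\omega_i=\infty$ for $i>N$. The structure is assumed controllable before and after the change.

**Problem 1.** Determine the *prices of stiffening*
$$\Gamma(\lambda)=\sup\frac{T(\lambda\Omega,L)}{T(\Omega,L)},\qquad \Pi(r)=\sup\frac{T(\Omega',L)}{T(\Omega,L)},$$
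for $\lambda>1$ and integers $r\ge1$. The suprema run over all $N$, $\Omega$, $L$ and all $\Omega'$ satisfying (1).

By (P3), our examples with repeated frequencies are limits of controllable mass-spring systems (Appendix A).

Throughout, $\operatorname{sinc}z=(\sin z)/z$. The letter $C$ denotes absolute constants, and $C_\delta$ denotes constants depending only on $\delta$.

## 3. Uniform Stiffening

By (P2), uniform stiffening amounts to enlarging the step. We build a long step from overlapping copies of a short one, and then find spectra for which this is optimal.

### 3.1 Overlapping Maneuvers

**Lemma 1.** *If $p\ge1$ is an integer, $m>0$ and $m\ge p(p-1)$, then*
$$T(\Omega,mL)\le\tfrac12\,(1+p+m/p)\,T(\Omega,L).$$

**Proof.** By (P2), assume that an optimal profile $v$ is supported on $[0,2]$. Then $|v(s)|\le\min(s,2-s)$ there. Put $b=m/p$ and
$$\tilde v=\mathbf 1_{[0,b]}*\sum_{i=0}^{p-1}v(\cdot-i).$$
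This function has integral $mL$ and support in $[0,1+p+b]$. Its transform keeps the zeros of $\hat v$. It remains to bound
$$\tilde v'(t)=\sum_{i=0}^{p-1}v(s+i)-\sum_{i=0}^{p-1}v(s-\theta-i),$$
where $s=t-p+1$ and $\theta=b-p+1\ge0$.

Suppose the arguments that lie in $(0,2)$ are pairwise at least $1$ apart. Then there are at most two of them. A single one contributes at most $1$, and a pair $s_1<s_2$ contributes at most $s_1+2-s_2\le1$.

Otherwise $\theta<1$, and both $s$ and $s-\theta$ lie in $(0,2)$. They contribute $|v(s)-v(s-\theta)|\le\theta$. At most one further argument lies in $(0,2)$, namely $s+1>1+\theta$ or $s-\theta-1<1-\theta$. It contributes at most $1-\theta$. Hence $|\tilde v'|\le1$. ∎

### 3.2 Paired Modes

Let $\Omega_n=(1,1,2,2,\dots,n,n)$. The triangular rigid-body profile of duration $4\pi$ has transform $4\sin^2(\pi z)/z^2$. It is therefore a natural motion, and $T(\Omega_n,4\pi^2)=4\pi$.

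**Lemma 2.** *Let $k\ge2$ be an integer and $L>4\pi^2\lfloor k^2/4\rfloor$. Then $\liminf_{n\to\infty} T(\Omega_n,L)\ge2\pi(k+1)$.*

**Proof.** Let $v$ be a profile on $[-a,a]$ and $u=v'$. Then $\hat u$ has double zeros at $\pm1,\dots,\pm n$. For any nonnegative trigonometric polynomial $Q$ of degree at most $n$ and mean $1$, it follows that
$$L=-\int tu\,dt=-\int tQ(t)u(t)\,dt\le\int_{-a}^a|t|\,Q(t)\,dt.\tag{2}$$

Fix $a\in(k\pi,(k+1)\pi)$ and take $Q$ proportional to $(1-(-1)^k\cos t)^n$. On $[-a,a]$, the measure $Q\,dt$ tends to point masses of size $2\pi$ at $(k-1)\pi,(k-3)\pi,\dots,-(k-1)\pi$. The right side of (2) thus tends to $4\pi^2\lfloor k^2/4\rfloor<L$. So $T(\Omega_n,L)>2a$ for large $n$. ∎

### 3.3 The Envelope

**Theorem 1.** *For $\lambda>1$ and every integer $k\ge2$ with $\lfloor k^2/4\rfloor<\lambda^2$,*
$$\frac{k+1}{2\lambda}\ \le\ \Gamma(\lambda)\ \le\ \min_{p\in\{1,2,\dots\}}\frac{1+p+\lambda^2/p}{2\lambda}\ <\ \frac32 .\tag{3}$$
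*The two bounds on $\Gamma$ have the same limit as $\lambda^2\downarrow\lfloor k^2/4\rfloor$. In particular,*
$$\sup_{\lambda>1}\Gamma(\lambda)=\lim_{\lambda\downarrow1}\Gamma(\lambda)=\frac32 .$$

**Proof.** The lower bound follows from (P2) and Lemma 2 with step $4\pi^2\lambda^2$.

A minimizing $p$ satisfies $p(p-1)\le\lambda^2\le p(p+1)$, so (P2) and Lemma 1 give the upper bound. For $\lambda^2\le2$ this bound equals $1/\lambda+\lambda/2<3/2$. For $\lambda^2>2$ we have $\lambda/p\in[2^{-1/2},2^{1/2}]$, and the bound is
$$\frac1{2\lambda}+\frac12\Big(\frac p\lambda+\frac\lambda p\Big)\le\sqrt2.$$

Finally, at $\lambda^2=\lfloor k^2/4\rfloor$ the choice $p=\lfloor k/2\rfloor$ gives $1+p+\lambda^2/p=k+1$. ∎

**Remark.** Lemma 1 uses nothing about the number or position of the zeros. The upper bound therefore also holds for infinitely many modes, and for damped modes whose damping ratios are kept fixed.

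## 4. Frequency-Plane Geometry

Added springs move the frequencies relative to one another, so rescaling no longer helps. We work with the transform, whose exponential type is half the maneuver time.

If $v$ is an even profile on $[-a,a]$, then $|v(t)|\le a-|t|$. Hence $F=\hat v/a^2$ is even, real on $\mathbb R$, and satisfies
$$|F(z)|\le e^{a|y|},\qquad F(0)=L/a^2.\tag{4}$$
If $|F|\le e^{A|y|}$ on a disc of radius $s$ about a real point $x$, Jensen's formula gives
$$\sum_{F(\zeta)=0}\ln^+\frac{s}{|\zeta-x|}\le\frac{2As}{\pi}-\ln|F(x)|.\tag{5}$$

### 4.1 The Notch Potential

A cluster of zeros cuts a notch into $\ln|F|$. Its extremal shape is described by
$$\rho(t)=1-\sqrt{(1-t^{-2})_+},\qquad V(z)=\frac1\pi\int_{\mathbb R}\ln|z-t|\,\rho(t)\,dt-\ln|z|.$$
Note that $\rho(t)\le\min(1,t^{-2})$. For $|t|>1$ we also have $\rho(t)\le(2t^2-1)^{-1}\le\frac12(|t|-1)^{-2}$.

**Lemma 3.** *We have $\int\rho=\pi$ and $V\ge0$. On $\mathbb R$, the function $V$ vanishes outside $(-1,1)$ and has integral $\pi/2$. For $|z|>1$,*
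$$V(z)\le\frac{|y|}{2(|z|-1)^2}.$$
*The function $|y|-V(z)-\ln|z|$ is harmonic off the real rays $|x|\ge1$.*

**Proof.** In the upper half-plane let $f(z)=1-(\sqrt{z^2-1}-i)/z$, with $\sqrt{z^2-1}\sim z$. This function is bounded, has real part $\rho$ on $\mathbb R$, and equals $i/z+O(z^{-2})$ at infinity. The Schwarz formula gives
$$f(z)=\frac i\pi\int\frac{\rho(t)}{z-t}\,dt.$$
Hence $\int\rho=\pi$ and $V_x-iV_y=-i(1-\sqrt{z^2-1}/z)=O(z^{-2})$.

Since $V(iy)\to0$ as $y\to\infty$, the function $V$ vanishes at infinity. Integrating $V_x$ along $\mathbb R$ gives $V(x)=0$ for $|x|\ge1$, and
$$V(x)=\int_{|x|}^1\frac{\sqrt{1-t^2}}t\,dt\qquad(|x|<1).$$
These boundary values have integral $\pi/2$. The singularity at $0$ is logarithmic, so $V$ is their Poisson integral. This gives both inequalities.

Finally, the Laplacian of $|y|-V-\ln|z|$ is the measure $2(1-\rho)\,dx$ on $\mathbb R$. ∎

### 4.2 Moving Zeros

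**Lemma 4.** *Let $\Lambda(z)=\ln(|z|/|y|)$. If $0\le\chi\le1$ is measurable and $y\neq0$, then*
$$\int_0^\infty\chi(t)\,\partial_t\ln|1-z^2/t^2|\,dt\le\Lambda(z).$$
*The mean of $\Lambda$ over the circle of radius $s$ about any $z$ is at most $\ln(2+2|z|/s)$.*

**Proof.** The function $|1-z^2w|^2$ is convex in $w=t^{-2}$ and equals $1$ at $w=0$. The total increase of $\ln|1-z^2/t^2|$ in $t$ is therefore $-\ln\min_{w\ge0}|1-z^2w|$. The minimum is $1$ if $|x|\le|y|$. Otherwise it is $2|xy|/|z|^2\ge|y|/|z|$.

For the second claim, the mean of $\ln|y+s\sin\theta|$ is at least $\ln(s/2)$, by Jensen's inequality for the polynomial $sw^2/2+iyw-s/2$. ∎

### 4.3 What a Maneuver Reveals About Its Spectrum

By (P2), normalize $T(\Omega,L)=2\pi$. Take $F$ as in (4) with $a=\pi$, and put
$$n(t)=\#\{j:\omega_j\le t\},\qquad J(t)=\sum_{F(\zeta)=0}\ln^+\frac t{|\zeta|}.$$
The function $J$ is continuous, nondecreasing, unbounded, and zero near $0$. Define the *crossover frequency* $\omega_c>0$ as the largest solution of
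$$F(0)\,e^{J(\omega_c)}=1.\tag{6}$$

**Lemma 5.** *For $t\ge\omega_c$ we have $n(t)\le et$. For $0<\delta\le1$, any geometric progression of ratio $e^\delta$ has at most $C_\delta$ terms $t\ge\omega_c$ with $n(t)>(1+2\delta)t$.*

**Proof.** By (5) and (6),
$$2n(t)\le J(et)-J(t)\le J(et)+\ln F(0)\le2et.$$

For the second claim, let $h=-\ln|F|\ge0$ on $\mathbb R$. The Poisson inequality reads
$$\ln|F(z)|\le\pi|y|-\frac{|y|}\pi\int \frac{h(t)}{|z-t|^2}\,dt.$$
By (6), the left side has mean zero on $|z|=\omega_c$. Averaging over this circle gives
$$\int_{\mathbb R}\frac{h(x)}{(|x|+\omega_c)^2}\,dx\le\pi^2.\tag{7}$$

Next, integrate (5) with $s=\delta t$ over $|x|\le t+s$. Each zero in $[-t,t]$ contributes $2s$, so
$$n(t)\le(1+\delta)t+\frac{H(t)}{4\delta t},\qquad H(t):=\int_{-2t}^{2t}h .$$
Thus $n(t)>(1+2\delta)t$ forces $H(t)/t^2>4\delta^2$. Summing over the terms $t\ge\omega_c$ of the progression and using (7),
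$$\sum\frac{H(t)}{t^2}\le\frac1{1-e^{-2\delta}}\int\frac{h(x)\,dx}{\max(\omega_c,|x|/2)^2}\le\frac{9\pi^2}{1-e^{-2\delta}}.$$
This bounds the number of such terms. ∎

## 5. Candidate Controls

A *filter* is an even entire function $G$ of exponential type, real on $\mathbb R$, with $G(0)=1$. We will cancel the stiffened spectrum with three filters, one for each of a low, a middle and a high band. Only the middle band has unbounded cost.

### 5.1 Clusters Add in Quadrature

Let $0<\xi_1\le\dots\le\xi_M$ have a counting function $\nu$ with $\nu(t)\le et$ for all $t>0$. For $0<\varepsilon\le1/4$ put
$$m_j=\#\{i:|\ln(\xi_i/\xi_j)|\le2\varepsilon\},\qquad S=\sum_{j=1}^M\frac{m_j}{\xi_j^2}.$$
An isolated cluster of $m$ frequencies at $\xi$ contributes $(m/\xi)^2$ to $S$.

**Lemma 6.** *There is a filter $G$ vanishing at the $\xi_j$ such that*
$$|G(z)|\le4(1+A|z|)e^{A|y|},\qquad A\le(1-2\varepsilon)^{-2}\sqrt{2S}+C_\varepsilon .$$

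**Proof.** *Notch widths.* Put
$$A_0=5/\varepsilon,\qquad A_j^2=A_{j-1}^2+2m_j/\xi_j^2,\qquad \ell_j=m_j/A_j.$$
Since $m_j\le e^{1+2\varepsilon}\xi_j\le5\xi_j$, we have $\ell_j\le\varepsilon\xi_j$. The recursion also gives $\ell_j/\xi_j^2\le A_j-A_{j-1}$.

We claim that for $t>0$,
$$w(t):=\sum_{j,\pm}\frac1{\ell_j}\,\rho\Big(\frac{t\pm\xi_j}{\ell_j}\Big)\le A:=\frac{A_M}{(1-2\varepsilon)^2}+\frac{8e}{\varepsilon^3}.$$
Let $j_0=\nu(t/\varepsilon)$ and split the terms into three groups.

1. Take the terms with argument $t-\xi_j$ and $|\ln(\xi_j/t)|\le\varepsilon$. If there are $m$ of them, each has $m_j\ge m$ and $j\le j_0$. Their sum is at most $A_{j_0}$.
2. The other terms with $j\le j_0$ have $|t\pm\xi_j|\ge\varepsilon t/2$ and $\ell_j\le t$. Each is at most $4/(\varepsilon^2t)$, and there are at most $2et/\varepsilon$ of them. Their sum is at most $8e/\varepsilon^3$.
3. For $j>j_0$ we have $|t\pm\xi_j|-\ell_j\ge(1-2\varepsilon)\xi_j$. The two terms with index $j$ total at most $(1-2\varepsilon)^{-2}\ell_j/\xi_j^2$. These sum to at most $(1-2\varepsilon)^{-2}(A_M-A_{j_0})$.

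Adding the three bounds proves the claim.

*The potential.* By the claim, $\sigma(t)=\frac1\pi\int_0^t(A-w)$ is nondecreasing and at most $At/\pi$. It is unbounded because $w$ is integrable. Define
$$U(z)=\sum_j\ln|1-z^2/\xi_j^2|+\int_0^\infty\ln|1-z^2/t^2|\,d\sigma(t).$$
Use the identity $\int_0^\infty\ln|1-z^2/t^2|\,dt=\pi|y|$, the definition of $V$, and $V(\xi_j/\ell_j)=0$. They give
$$U(z)=A|y|-\sum_{j,\pm}V\Big(\frac{z\pm\xi_j}{\ell_j}\Big)\le A|y|.$$

*Rounding.* Let $t_k$ be the first point where $\sigma=k$, and put
$$G(z)=\prod_j(1-z^2/\xi_j^2)\prod_{k\ge1}(1-z^2/t_k^2).$$
After integration by parts, $\ln|G|-U$ is the integral in Lemma 4 with $\chi=\sigma-\lfloor\sigma\rfloor$. Hence $\ln|G|\le A|y|+\Lambda$.

The sub-mean inequality on circles of radius $1/A$ now gives $\ln|G(z)|\le A|y|+2/\pi+\ln(2+2A|z|)$. This implies the stated bound. ∎

The largest possible $S$ is governed by the constant
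$$c_*=\max_{q>1}\frac{(1-1/q)^2}{\ln q}=0.40726\ldots$$
The maximum is attained at the root $q_*=3.5128\ldots$ of $q=1+2\ln q$.

**Lemma 7.** *Let $0<\delta\le1/4$ and $\varepsilon=\delta^2$. Suppose that every geometric progression of ratio $e^\delta$ has at most $k_0$ terms with $\nu(t)>\beta t$. Then*
$$S\le\frac{e^{2\delta}}{1-2\delta}\Big(c_*\beta^2\ln M+e^2(k_0+1)\Big).$$

**Proof.** Partition $(0,\infty)$ at the points $t_k=e^{(k+\theta)\delta}$, $k\in\mathbb Z$, with $\theta$ uniform in $[0,1]$. A pair $(i,j)$ counted in $S$ is separated with probability at most $2\delta$. So for some $\theta$, writing $\nu_k=\nu(t_k)$,
$$(1-2\delta)S\le e^{2\delta}\sum_k\frac{(\nu_k-\nu_{k-1})^2}{t_k^2}.$$
Every term of the sum is at most $e^2$. Apart from the first nonzero term and $k_0$ others, each nonzero term is at most
$$\beta^2(1-\nu_{k-1}/\nu_k)^2\le c_*\beta^2\ln(\nu_k/\nu_{k-1}).$$
These logarithms sum to at most $\ln M$. ∎

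### 5.2 The High Band

High frequencies are handled by moving the zeros of the original maneuver. This is the only step that uses the upper inequality in (1).

**Lemma 8.** *In the setting of Section 4.3, let $\Omega'$ satisfy (1) and put $P=\max(\omega_c,r)$. There is a filter of type at most $140$, bounded by $1$ on $\mathbb R$, that vanishes at every $\omega_j'$ with $\omega_j>P$.*

**Proof.** Put
$$F_1(z)=\frac{F(z)}{F(0)\prod_{F(\zeta)=0,\,|\zeta|\le P}(1-z/\zeta)},\qquad G_1(z)=F_1(z)\prod_{\omega_j>P}\frac{1-z^2/\omega_j'^2}{1-z^2/\omega_j^2}.$$
Then $G_1$ is a filter with the required zeros, and it has none in $|z|\le P$.

For $|z|\ge2P$, each removed factor has modulus at least $P/|\zeta|$. Since $F(0)e^{J(P)}\ge1$, we get $|F_1|\le e^{\pi|y|}$ there. By the maximum principle, $\ln|F_1|\le2\pi P+\pi|y|$ everywhere.

By (1), each $t$ lies in at most $r$ of the intervals $[\omega_j,\omega_j')$. Lemma 4 therefore gives $\ln|G_1|\le2\pi P+\pi|y|+r\Lambda$. Averaging over circles of radius $P$ and using $r\le P$,
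$$\ln|G_1(z)|\le\pi|y|+P\big(2\pi+2+\ln(2+2|z|/P)\big).\tag{8}$$

In particular, $13P-\ln|G_1|$ is a nonnegative harmonic function of $z^2/P^2$ in the unit disc. Harnack's inequality gives $\ln|G_1(z)|\le26|z|^2/P$ for $|z|\le P$. Together with (8) for $|x|\ge P$, this yields
$$|G_1(x)|\le(1+x^2/P^2)^{38P}\qquad(x\in\mathbb R).$$

The inequality $\csc^2s\ge s^{-2}+1/3$ gives $\operatorname{sinc}^2(\sqrt3\,s)\le(1+s^2)^{-1}$. So $G_1(z)\operatorname{sinc}^{2\lceil38P\rceil}(\sqrt3\,z/P)$ is bounded by $1$ on $\mathbb R$. Since $P\ge1$, its type is at most $\pi+78\sqrt3<140$. ∎

### 5.3 From Filters to Maneuvers

**Lemma 9.** *Let $A\ge1$. Suppose a filter $G$ of type at most $A$ vanishes on $\Omega'$ and satisfies $L|G(x)|\le4\pi^2(1+A|x|)$ on $\mathbb R$. Then $T(\Omega',L)\le2A+CA^{1/3}$.*

**Proof.** By the Paley–Wiener theorem, $LG(z)\operatorname{sinc}^4(bz)=\hat v(z)$ for a real $v$ supported on $[-A-4b,A+4b]$. Moreover,
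$$|v'|\le\frac1{2\pi}\int|x\hat v(x)|\,dx\le C(b^{-2}+Ab^{-3}).$$
This is at most $1$ when $b$ is a large constant multiple of $A^{1/3}$. ∎

## 6. The Price of $r$ Springs

### 6.1 Clustered Modes

The cost found in Lemma 6 cannot be avoided. Each cluster lowers the growth rate that remains available at lower frequencies. In this subsection $q=q_*$.

**Lemma 10.** *Let $0<\gamma\le\delta\le1/10$ and $A>0$. Let $F$ be entire, even and real on $\mathbb R$, with $|F|\le e^{A|y|}$ on $|z|\le R$. Suppose that $k$ distinct powers $x_i$ of $q$ lie in $[R'/\delta,\delta R]$, and that each is a zero of order at least $(1+\delta)A\gamma x_i$. Then $|F|\le e^{A'|y|}$ on $|z|\le R'$, where*
$$A'=A\big(1-(1-5\delta)k\gamma^2\big).$$

**Proof.** *One notch.* Put $\ell=\gamma x_i$ and
$$W(z)=(1+\delta)A\Big(|y|-\ell\,V\Big(\frac{z-x_i}\ell\Big)\Big).$$
Consider the disc $|z-x_i|<x_i$, slit along the real points with $|x-x_i|\ge\ell$. By Lemma 3 and the order of the zero, $\ln|F|-W$ is subharmonic in this domain.

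On the slits, $W=0\ge\ln|F|$. On the circle, Lemma 3 gives $W\ge(1+\delta)(1-\delta^2)A|y|\ge A|y|$. Hence $\ln|F|\le W$ throughout, and
$$\int_{|t-x_i|\le\ell}\ln|F(t)|\,dt\le-\frac\pi2A\gamma^2x_i^2 .$$
The same holds at $-x_i$, and the $2k$ intervals are disjoint.

*Propagation.* The function $\ln|F|-Ay$ is subharmonic and nonpositive in the upper half-disc of radius $R$. The Poisson kernel of this domain on its diameter is
$$\frac y\pi\Big(\frac1{|t-z|^2}-\frac{R^2}{|R^2-tz|^2}\Big).$$
For $|z|\le R'$ and $|t\mp x_i|\le\gamma x_i$, the kernel is at least
$$\frac{y}{\pi x_i^2}\big((1+2\delta)^{-2}-4\delta^2\big)\ge\frac{(1-5\delta)y}{\pi x_i^2}.$$
Integrating over the $2k$ intervals gives $\ln|F|-Ay\le-(1-5\delta)kA\gamma^2y$. The lower half-disc follows by symmetry. ∎

**Proposition 1.** *Fix $0<\delta\le1/10$ and $L=2\pi\delta$. Let $\omega_j=j$ and $\omega_j'=q^{\lceil\log_qj\rceil}$ for $1\le j\le r$. Then $T(\Omega,L)\le2\pi+\delta$, and for large $r$,*
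$$T(\Omega',L)\ge2(1-C\delta)\sqrt{2c_*\ln r}.$$

**Proof.** The profile $\mathbf 1_{[0,2\pi]}*\mathbf 1_{[0,\delta]}$ gives the first claim.

For the second, let $T(\Omega',L)=2a$ and take $F$ as in (4). Since $2c_*<1$, we may assume $a\le\sqrt{\ln r}$. For large $r$, every power $x$ of $q$ in $[r^\delta,r]$ is a zero of order at least
$$\lfloor x\rfloor-\lfloor x/q\rfloor\ge(1-\delta)(1-1/q)x.$$

*Descent.* Choose integers $g$ and $k$, depending only on $\delta$, with $q^g\ge1/\delta$ and $k\ge2g/\delta$. Put
$$B=k/\delta,\qquad d=(1-2\delta)(1-1/q),\qquad \eta=(1-5\delta)kd^2.$$
Let $R_s=q^{\lfloor\log_qr\rfloor-s(k+2g)}$, and let $s_*$ be the last index with $R_s\ge r^\delta$.

Start from $A_0=a$ and apply Lemma 10 repeatedly with $\gamma=d/(A_s+B)$. For $s\le s_*$ we obtain $|F|\le e^{A_s|y|}$ on $|z|\le R_s$, where
$$A_{s+1}=A_s\Big(1-\frac\eta{(A_s+B)^2}\Big)\ge(1-\delta)A_s .$$

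Let $\Psi(A)=A^2/2+2BA+B^2\ln A$, so that $\Psi'(A)=(A+B)^2/A$. Then
$$\Psi(A_s)-\Psi(A_{s+1})\ge(A_{s+1}+B)^2\ln\frac{A_s}{A_{s+1}}\ge(1-\delta)^2\eta .$$
Since $s_*\ge\frac{(1-\delta)\ln r}{(k+2g)\ln q}-2$, summation gives
$$\Psi(a)-\Psi(A_{s_*})\ge(1-C\delta)\,c_*\ln r-C_\delta.\tag{9}$$

*The last scale.* Put $R=R_{s_*}$. The function $F$ has at least $2\lfloor R/q\rfloor$ zeros in $|z|\le R/q$, and $\ln q>1$. By (5),
$$2\lfloor R/q\rfloor\le2A_{s_*}R/\pi+\ln(a^2/L).$$
The last term is $o(R)$, so $A_{s_*}\ge\pi/q-o(1)>1/2$. Now (9) and $\Psi(a)\sim a^2/2$ as $a\to\infty$ prove the claim. ∎

### 6.2 The Sharp Law

**Theorem 2.** *The price $\Pi(r)$ is finite for every $r$, and*
$$\lim_{r\to\infty}\frac{\Pi(r)}{\sqrt{\ln r}}=\kappa:=\frac{\sqrt{2c_*}}\pi=0.2872\ldots$$
*The limit is the same if the supremum is restricted to structures with $N=r$ modes.*

**Proof.** *Lower bound.* The spectra of Proposition 1 have $N=r$ and satisfy (1). Let $r\to\infty$ and then $\delta\to0$.

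*Upper bound.* Normalize as in Section 4.3. Let $\Omega'$ satisfy (1), put $P=\max(\omega_c,r)$, and fix $0<\delta\le1/4$. We split the indices $j$ according to the original frequency $\omega_j$.

For the low band $\omega_j\le\omega_c$, use the filter
$$G_{\rm lo}(z)=\prod_{\omega_j\le\omega_c}(1-z^2/\omega_j'^2)\operatorname{sinc}^2(z/\omega_c).\tag{10}$$
Its type is $2n(\omega_c)/\omega_c\le2e$ by Lemma 5. On $\mathbb R$, the $j$th factor has modulus at most $\max(1,\omega_c^2/\omega_j'^2)\le\omega_c^2/\omega_j^2$. Hence $|G_{\rm lo}|\le e^{J(\omega_c)}=\pi^2/L$.

For the middle band $\omega_c<\omega_j\le P$, let the $\xi$'s be the corresponding $\omega_j'$. If this band is nonempty, then $P=r$ and $M\le n(r)\le er$. The counting function $\nu$ is at most $n$ and vanishes up to $\omega_c$. By Lemma 5, Lemma 7 applies with $\beta=1+2\delta$ and $k_0=C_\delta$. Lemma 6 then gives a filter with
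$$A\le(1+C\delta)\sqrt{2c_*\ln r}+C_\delta.$$

For the high band $\omega_j>P$, use Lemma 8.

The product of the three filters satisfies the hypotheses of Lemma 9, with $A$ increased by $140+2e$. Therefore
$$\frac{T(\Omega',L)}{T(\Omega,L)}\le\frac{1+C\delta}{\pi}\sqrt{2c_*\ln r}+C_\delta,$$
uniformly in $N$, $\Omega$, $\Omega'$ and $L$. This proves finiteness. Letting $r\to\infty$ and then $\delta\to0$ gives the limit. ∎

### 6.3 A Time-Displacement Law for Every Spectrum

For one mode, the minimum time scales as $L^{1/2}$ for large steps and as $L^{1/4}$ for small ones [5, 6]. These regimes are the first two terms of
$$\Theta(\Omega,L)=\max_{0\le n\le N}\,(n+1)\Big(\frac{L}{\omega_1^2\cdots\omega_n^2}\Big)^{1/(2n+2)}.$$

**Corollary 1.** *For every spectrum with $N\ge1$ modes and every $L>0$,*
$$\frac2e\,\Theta\le T\le C\sqrt{\ln(N+1)}\;\Theta .$$
*Suppose a function $\tilde\Theta$ is nonincreasing in each frequency and satisfies $\tilde\Theta\le T\le D_N\tilde\Theta$ for all $N$-mode spectra and all steps. Then $D_N\ge(\kappa-o(1))\sqrt{\ln N}$.*

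**Proof.** *Lower bound.* Let $T=2a$ and apply (5) at $x=0$ with $s=\pi(n+1)/a$. This gives
$$\frac{(n+1)^{2n+2}L}{\omega_1^2\cdots\omega_n^2}\le(ea)^{2n+2}\,\frac{(n+1)^2}{\pi^{2n}}\le(ea)^{2n+2}.$$

*Upper bound.* The function $\Theta$ scales as in (P2), so assume $\Theta=1$. Then $L\le1$. Put $J_0(t)=2\sum_j\ln^+(t/\omega_j)$. With $n=n(t)$,
$$Le^{J_0(t)}\le\big(t/(n+1)\big)^{2n}\le e^{2t}.$$
Let $\omega_c$ now be the largest solution of $Le^{J_0(\omega_c)}=1$. As in Lemma 5, $n(t)\le et$ for $t\ge\omega_c$.

Cancel the frequencies up to $\omega_c$ by (10) with $\Omega'=\Omega$; this filter is bounded by $1/L$ on $\mathbb R$. Cancel the others by Lemmas 6 and 7 with $\delta=1/4$, $\beta=e$ and $k_0=0$. Then apply Lemma 9.

*Optimality.* If $\omega_j'\ge\omega_j$ for all $j$, then
$$T(\Omega',L)\le D_N\tilde\Theta(\Omega',L)\le D_N\tilde\Theta(\Omega,L)\le D_NT(\Omega,L).$$
Theorem 2 with $r=N$ gives the claim. ∎

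## 7. Design Guidelines

### 7.1 Design Rule

A stiffer material of the same density adds less than half to the maneuver time. Lemma 1 constructs a maneuver that meets this guarantee from the old optimal one, without identifying any mode.

The harmful cases in both theorems involve nearly coincident frequencies. For one mode, natural motions are forgiving design targets [6]. Lemma 2 shows that this tolerance is not uniform over structures. With many nearly paired modes, a slight excess of stiffness above a natural motion costs almost 50%.

Theorem 2 rules out a universal constant for local reinforcement, but it should not be used as a numerical estimate. Its leading term exceeds $3/2$ only when $\ln r>27$, and we have not optimized the lower-order terms.

### 7.2 Worked Example: Two Nearly Equal Modes

Take $\Omega=(1,1)$ and the natural motion $L=4\pi^2$, $T=4\pi$. Inequality (2) with $Q=1-\cos t$ and $a=5\pi/2$ bounds the step achievable in time $5\pi$ by
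$$25\pi^2/4-5\pi+2<48.$$
Now raise all stiffnesses by the factor $\lambda^2=48/(4\pi^2)\approx1.216$. By (P2), the new minimum time exceeds $5\pi/\lambda>1.133\cdot4\pi$.

By (P3), the same holds for two distinct frequencies close enough to $1$. Springs that are 22% stiffer thus lengthen this maneuver by more than 13%. With one mode, the same change costs at most about 3%.

## 8. Conclusions

The size of the flexibility paradox depends on how stiffness is added. Uniform stiffening has price exactly $3/2$ (Theorem 1). Local stiffening can gather evenly spaced modes into geometrically spaced clusters whose costs add in quadrature, and the price of $r$ springs is asymptotic to $\kappa\sqrt{\ln r}$ (Theorem 2). The same mechanism limits the accuracy of any monotone time-displacement law (Corollary 1).

The exact price $\Pi(1)$ of a single spring remains open. So does the value of $\Gamma(\lambda)$ between the limits at which (3) is sharp.

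## Appendix A. Basic Properties and Mechanical Realization

*Properties (P1)–(P3).* Let $\mathcal P_\Omega=\prod_j(1+\omega_j^{-2}\partial_t^2)$. If $\varphi$ is smooth and compactly supported with integral $L$, then $\mathcal P_\Omega\varphi$ meets every condition on a profile except possibly the Lipschitz bound. Replacing $\varphi$ by $\varphi(\cdot/s)/s$ with $s$ large enforces that bound too, so profiles exist.

The theorems of Arzelà–Ascoli and Hurwitz show that the minimum is attained and is lower semicontinuous in $\Omega$. Centering the support and averaging $v(t)$ with $v(-t)$ gives (P1). The map $v\mapsto v(\lambda\,\cdot)/\lambda$ gives (P2).

For upper semicontinuity, let $v$ be optimal, and choose $\varphi$ supported in an adjacent interval of length $\epsilon$. For small $\theta>0$, the profile $v_1=(1-\theta)v+\theta\mathcal P_\Omega\varphi$ has Lipschitz constant below $1$. Its zeros allow us to write $v_1=\mathcal P_\Omega\varphi_1$, with $\varphi_1\in W^{2N+1,\infty}$ supported in an interval of length $T+\epsilon$. Then $\mathcal P_{\tilde\Omega}\varphi_1$ is a profile for every $\tilde\Omega$ near $\Omega$. This proves (P3).

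*Added springs.* Consider $\mathbf M\ddot{\mathbf q}+\mathbf K\mathbf q=\mathbf bu$, where $\ker\mathbf K$ is the rigid-body mode. Adding $r$ internal springs increases $\mathbf K$ by a positive semidefinite matrix of rank at most $r$ that annihilates this mode. The rigid-body equation is unchanged, and Weyl's inequalities give (1).

*Realizing the examples.* Attach $N$ masses $\mu$ to a driven hub of mass $1-N\mu$, using springs of stiffness $\mu\alpha_j^2$ with distinct $\alpha_j$. Every mode moves the hub, so the system is controllable. Its frequencies tend to the $\alpha_j$ as $\mu\to0$, and a spring fitted in parallel raises any chosen $\alpha_j$. By (P3), these systems approach the lower bounds of both theorems.
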